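\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Coin}{\mathsf{Coin}}
\newcommand{\Draw}{\mathsf{Draw}}
\newcommand{\Speak}{\mathsf{Speak}}

\begin{document}

\title{The Cost of Simulating Bayesian Agreement\\ via Randomized Multilevel Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two Bayesians with a common prior who take turns announcing their expectations agree to within $\varepsilon$, with probability $1-\delta$, after $O(1/(\delta\varepsilon^2))$ messages. Aaronson (STOC 2005) showed that agents who can only sample can imitate a smoothed version of this conversation, at a cost independent of the state space but exponential in $\varepsilon^{-6}$. He asked whether the cost can be lowered to $c^{1/(\delta\varepsilon^2)}$ or to a polynomial, or whether a lower bound prevents this.

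We settle the question. For fixed $\delta$ and fixed small simulation error, the optimal cost is $\exp(\Theta(\varepsilon^{-2}\log(1/\varepsilon)))$. For a fixed number $R$ of messages it is $\varepsilon^{-2R}$ up to logarithmic factors. The upper bound adapts an idea of Meunier, Reisinger and Zhang for entropy-regularized control: the inner estimates of a nested recursion are replaced by randomized multilevel estimates of negligible bias. The lower bound holds for every adaptive sampling algorithm, and for every protocol in which expectations are announced to within $\varepsilon$.
\end{abstract}

\section{Introduction}

Aumann's theorem \cite{aumann} says that Bayesians with a common prior cannot have common knowledge of a disagreement. They reach agreement if they keep announcing their current expectations \cite{gp}. Aaronson \cite{aaronson} proved that approximate agreement takes a number of messages that does not depend on how much the agents know.

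Producing these messages is a separate problem. To interpret Bob's last message, Alice must work out what he would have said in each state that she considers possible. In each such state he had to interpret her previous message, and so on. A conversation of length $R$ is thus a nest of $R$ conditional expectations. Aaronson evaluates it on a tree of samples, at a cost exponential in $R^3$. Among the open problems in \cite{aaronson}, he asks whether $c^{1/(\delta\varepsilon^2)}$ subroutine calls, or even polynomially many, would suffice, or whether this can be ruled out. We know of no later improvement of his bound, and of no superpolynomial lower bound.

This paper determines the exponent up to a constant factor. Our starting point is the work of Meunier, Reisinger and Zhang \cite{mrz} on entropy-regularized Markov decision processes. They observe that a biased inner estimator forces the branching factor of a sampling tree to grow with the accuracy. They then reduce a quasi-polynomial cost to a polynomial one by placing a randomized multilevel estimator inside the recursion. We carry this idea over to Bayesian conversations.

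\subsection{Outline of Main Results}

\paragraph{The Smoothed Standard Protocol.}
In each of $R$ rounds, an agent announces its conditional expectation of a function $f$ with values in $[0,1]$, plus triangular noise of width $\sigma$. For two alternating agents and $\sigma\in[\varepsilon/50,\varepsilon/40]$, there is a time $t\le 2/(\delta\varepsilon^2)$ at which their expectations are within $\varepsilon$ with probability at least $1-\delta$ \cite{aaronson}. A simulator has error $\zeta$ if a referee who sees the true state and all the messages cannot distinguish it from Bayesians with advantage greater than $\zeta$.

\paragraph{A Multilevel Simulator.}
Our stability estimate loses a factor of order $1/\sigma$ per round, so it requires likelihoods with bias $\sigma^{\Omega(R)}$. Plain sample averages would then need $\sigma^{-\Omega(R)}$ children at every node of a tree of depth $R$. We avoid this in two steps.
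\begin{itemize}
\item We build a randomized multilevel coin whose success probability is the likelihood of a message, up to a bias $O(\eta)$. Its sample size, averaged over messages, is polylogarithmic in $1/\eta$ (Proposition~\ref{prop:coin}).
\item We use the coin inside nested rejection samplers. Their acceptance probabilities can be extremely small. When messages are checked in chronological order, these probabilities cancel from the expected cost (Theorem~\ref{thm:upper}).
\end{itemize}

\paragraph{A Lower Bound.}
We give an instance in which the $t$-th message reveals a hidden bit. The information that one query can give about this bit is at most $(C\varepsilon)^{2t}$, however the queries are chosen (Theorem~\ref{thm:lower}). Table~\ref{tab} compares the bounds.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Result} & \textbf{Calls for $R$ rounds} & \textbf{Calls for agreement}\\ \hline
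Sampling tree \cite{aaronson} & $\varepsilon^{-O(R^3)}\zeta^{-O(R)}$ & $\exp(O(\varepsilon^{-6}\log\frac1\varepsilon))$\\ \hline
Theorem~\ref{thm:upper} (upper) & $\big[\frac C\varepsilon(R\log\frac1\varepsilon+\log\frac1\zeta)\big]^{2R}$ & $\exp(O(\varepsilon^{-2}\log\frac1\varepsilon))$\\ \hline
Theorem~\ref{thm:lower} (lower) & $(c/\varepsilon)^{2R}$ for $R\le c\varepsilon^{-2}\log\frac1\zeta$ & $\exp(\Omega(\varepsilon^{-2}\log\frac1\varepsilon))$\\ \hline
\end{tabular}
\caption{Cost of simulation with $\sigma$ proportional to $\varepsilon$. In the last column $R=\lceil 2/(\delta\varepsilon^2)\rceil$, and $\delta$ and $\zeta$ are fixed.}
\label{tab}
\end{table}

\subsection{Most Related Works}

\paragraph{Complexity of Agreement.}
The model and the protocol are due to Aaronson \cite{aaronson}. Nayebi \cite{nayebi} extends the sampling tree to many agents and tasks. Collina, Goel, Gupta and Roth \cite{cggr} obtain efficient agreement by replacing Bayesian rationality with calibration. Their agents need not reproduce a Bayesian conversation. H\k{a}z\l a, Jadbabaie, Mossel and Rahimian \cite{hjmr} prove PSPACE-hardness of Bayesian opinion exchange in large networks. Our lower bound is unconditional and uses two agents.

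\paragraph{Multilevel Methods for Nested Expectations.}
The inner estimator in \cite{mrz} is that of Blanchet and Glynn \cite{bg}, which builds on \cite{giles,rg}. Nests of fixed depth are treated in \cite{sw,shk}. These results need Lipschitz or smooth maps between levels. Bayes' rule divides by the probability of a transcript, which has no positive lower bound, so they do not apply directly. Their estimators can also be negative, whereas rejection sampling needs a coin.

Our coin is an approximate Bernoulli factory \cite{ko,np}. It combines lazy comparison with a uniform variable \cite{devroye} and adaptive refinement near a singularity \cite{gh}. Nested conditioning as a model of reasoning about other agents appears in \cite{sg}.

\paragraph{Information Flow on Trees.}
Our hard instance modifies the chain that Aaronson \cite{aaronson} used to show that announcing expectations can take many rounds. Its analysis borrows from broadcasting on trees \cite{ekps} and from data processing inequalities for interactive protocols \cite{bgmnw}.

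\subsection{Notation and Paper Structure}

We write $m_{<t}=(m_1,\dots,m_{t-1})$, and $\KL$ for relative entropy. Logarithms are natural unless a base is shown. Section~\ref{sec:main} gives the model, the simulator and the results. Sections~\ref{sec:error} and~\ref{sec:cost} bound the error and the cost of the simulator. Section~\ref{sec:lower} proves the lower bound. The coin is analyzed in Appendix~\ref{app}.

\section{Main Results}\label{sec:main}

\subsection{Formulation of the Simulation Problem}

An instance consists of a finite set $\Omega$, a prior $D$ with full support, a function $f:\Omega\to[0,1]$, and a partition of $\Omega$ for each agent. A state $\omega\sim D$ is drawn, and agent $i$ learns the cell $[\omega]_i$ that contains it. Messages are public, and the speakers $i_1,\dots,i_R$ are fixed in advance. Aaronson's setting has two alternating speakers, with Alice first.

\begin{assumption}\label{ass:oracle}
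States and cells have arbitrary names, and the instance is accessible only through two subroutines.
\begin{enumerate}
\item[(i)] Given a cell, return an independent sample from $D$ conditioned on that cell.
\item[(ii)] Given a state $\omega$, return $f(\omega)$ and the cells that contain $\omega$.
\end{enumerate}
\end{assumption}

Fix $\sigma\in(0,1/5]$ and an integer $L\ge1$. The message set $\mathcal M$ consists of the multiples of $\sigma/L$ in $[-2\sigma,1+2\sigma]$. Let $\nu$ give mass $1/L$ to each message. Its total mass $q$ satisfies $1\le q\le 1/\sigma+5\le2/\sigma$.

Put $\varphi(u)=\max(1-|u|/\sigma,0)$. A speaker with expectation $e$ sends a message with density $\psi(\cdot,e)$ with respect to $\nu$, where $\psi$ is one of
\[
\psi_{\rm a}(m,e)=\varphi(m-\lfloor e\rceil),\qquad
\psi_{\rm b}(m,e)=\E\,\varphi(m+V-e).
\]
Here $\lfloor e\rceil$ is the nearest grid point and $V$ is uniform on $[-\sigma/(2L),\sigma/(2L)]$. The kernel $\psi_{\rm a}$ is Aaronson's, which rounds and then adds noise. The kernel $\psi_{\rm b}$ adds noise and then rounds. Since $\varphi$ is $1/\sigma$-Lipschitz and has total variation $2$,
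\begin{equation}\label{eq:kernel}
|\psi_{\rm a}-\psi_{\rm b}|\le\frac1L,\qquad
\int|\psi_{\rm b}(m,e)-\psi_{\rm b}(m,e')|\,\nu(dm)\le\frac{2|e-e'|}{\sigma}.
\end{equation}

Write $\E_t$ for conditional expectation under $D$ given $[\omega]_{i_t}$, with the messages held fixed. The Bayesian conversation is defined by $W_0=1$ and
\begin{equation}\label{eq:bayes}
e_t=\frac{\E_t[fW_{t-1}]}{\E_t[W_{t-1}]},\qquad W_t=W_{t-1}\,\psi(m_t,e_t),
\end{equation}
with $e_t=0$ when the denominator vanishes. Thus $W_t$ is the density of $(\omega,m_1,\dots,m_t)$ with respect to $D\otimes\nu^{\otimes t}$.

\begin{definition}
A \emph{simulator} is a randomized algorithm, the same for all instances, that produces each message from the speaker's cell and the earlier messages under Assumption~\ref{ass:oracle}. It has \emph{error} $\zeta$ if on every instance the law of $(\omega,m_1,\dots,m_R)$ is within total variation distance $\zeta$ of the Bayesian law. Its \emph{sample complexity} $\mathfrak C$ is the supremum over instances of the expected total number of subroutine calls.
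\end{definition}

\subsection{A Multilevel Simulator and Its Sample Complexity}

For $\eta\in(0,\sigma]$, set
\[
J=\lceil\log_2(2/(\sigma\eta))\rceil,\qquad \Lambda=2\log(1/\eta),\qquad
w_j=2^{-j},\qquad n_j=\lceil\Lambda4^j\rceil .
\]

\begin{definition}[Multilevel coin]\label{def:coin}
The procedure $\Coin(m)$ reads independent samples from a law $P$ on $[0,1]$. With probability $\eta$ it returns $1$ at once. Otherwise it draws $V$ as above and $U$ uniform on $[0,1]$, and sets
\[
u=m+V,\qquad G(x)=\varphi(u-x),\qquad \Gamma=\{u-\sigma,u,u+\sigma\}.
\]
For $j=0,1,\dots,J$ it computes two averages $X_j$ and $X_j'$, each of $n_j$ fresh samples. At the first $j$ for which
\[
j=J,\quad\text{or}\quad \operatorname{dist}(X_j,\Gamma)>2w_j,\quad\text{or}\quad |U-G(X_j)|>2w_j/\sigma,
\]
it stops and returns $\mathbf 1\{U<G(X'_j)\}$.
\end{definition}

\begin{proposition}\label{prop:coin}
Let $P$ have mean $e$. Let $\chi(m,P)$ be the probability that $\Coin(m)$ returns $1$, and let $n(m,P)$ be its expected number of samples. Then $\chi(m,P)\ge\eta$, and
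\[
|\chi(m,P)-\psi_{\rm b}(m,e)|\le2\eta,\qquad
\int n(m,P)\,\nu(dm)\le K:=\frac{768J\Lambda}{\sigma^2}+4\Lambda q .
\]
\end{proposition}

\begin{definition}[Multilevel simulator]\label{def:sim}
Given $m_{<t}$ and a cell $C$ of agent $i_t$, define two procedures by recursion on $t$.
\begin{itemize}
\item $\Draw_t(C)$ samples a state $\omega'$ from $C$. For each $s<t$ with $i_s\ne i_t$, \emph{in increasing order of $s$}, it runs $\Coin(m_s)$ on independent outputs of $\Draw_s([\omega']_{i_s})$. As soon as a coin returns $0$, it starts again with a new state. If all the coins return $1$, it returns $f(\omega')$.
\item $\Speak_t(C)$ picks $m$ uniformly from $\mathcal M$ and runs $\Coin(m)$ on independent outputs of $\Draw_t(C)$. It repeats this until the coin returns $1$, and then returns $m$.
\end{itemize}
In round $t$ the speaker announces $m_t=\Speak_t([\omega]_{i_t})$.
\end{definition}

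\begin{theorem}\label{thm:upper}
Let $\zeta\in(0,1)$ and $\eta=\frac\zeta2(\sigma/3)^{R+1}$. Suppose that $\psi=\psi_{\rm b}$, or that $\psi=\psi_{\rm a}$ and $L\ge1/\eta$. For any number of agents and any order of speakers, the multilevel simulator has error $\zeta$, and
\[
\mathfrak C\le4(q+K)^R\le\Big[\frac{C_0}{\sigma}\Big(R\log\frac1\sigma+\log\frac1\zeta\Big)\Big]^{2R}
\]
for an absolute constant $C_0$.
\end{theorem}

The proof occupies Sections~\ref{sec:error} and~\ref{sec:cost}.

\begin{remark}[Role of the grid]
As in \cite{aaronson}, the grid for $\psi_{\rm a}$ is refined according to $R$ and $\zeta$. We use $O(R\log(1/\sigma)+\log(1/\zeta))$ bits per message, which is more than is used there. For $\psi_{\rm b}$ one can take $L=1$, so that $O(\log(1/\sigma))$ bits suffice. The lower bound below holds for both kernels and every $L$.
\end{remark}

\subsection{A Lower Bound for All Simulators}

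Call a protocol for two alternating agents \emph{$\varepsilon$-faithful} if the law of $m_t$ depends only on $m_{<t}$ and the speaker's expectation $e_t$, and if $|m_t-e_t|\le\varepsilon$ always. The smoothed standard protocol is $2\sigma$-faithful.

\begin{theorem}\label{thm:lower}
Let $0<\varepsilon\le2^{-12}$ and $0<\zeta\le1/16$. Every simulator with error $\zeta$ for $R$ rounds of an $\varepsilon$-faithful protocol satisfies
\[
\mathfrak C\ge(2^{12}\varepsilon)^{-2k},\qquad
k=\min\Big\{R,\Big\lfloor\frac{\log(1/\zeta)}{1280\,\varepsilon^2}\Big\rfloor\Big\}.
\]
This holds even if $f$ is Boolean and the two agents' cells are independent.
\end{theorem}

The proof is in Section~\ref{sec:lower}. Substituting the parameters into the two theorems answers Aaronson's question.

\begin{corollary}\label{cor}
Consider two alternating agents, with $\sigma\in[\varepsilon/50,\varepsilon/40]$ and $L$ as in Theorem~\ref{thm:upper}. Let $\mathfrak C^\star$ be the infimum of the sample complexities of simulators with error $\zeta\le1/16$. The following hold as $\varepsilon\to0$.
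\begin{enumerate}
\item[(i)] If $\delta\in(0,1)$ and $\zeta$ are fixed and $R=\lceil2/(\delta\varepsilon^2)\rceil$, then
\[
\mathfrak C^\star=\exp\big(\Theta(\varepsilon^{-2}\log(1/\varepsilon))\big).
\]
In particular, there is no constant $c$ for which $c^{1/(\delta\varepsilon^2)}$ calls suffice.
\item[(ii)] For the same $R$, one has $\log\mathfrak C^\star=\Theta(\delta^{-1}\varepsilon^{-2}\log(1/\varepsilon))$ uniformly over $\varepsilon\le\delta<1$ and $\exp(-\varepsilon^{-2})\le\zeta\le\exp(-4000/\delta)$.
\item[(iii)] If $R$ and $\zeta$ are fixed, then $\mathfrak C^\star=\Omega(\varepsilon^{-2R})$ and $\mathfrak C^\star=O(\varepsilon^{-2R}\log^{2R}(1/\varepsilon))$.
\end{enumerate}
\end{corollary}

\section{Proof of the Error Bound for the Simulator}\label{sec:error}

Every coin succeeds with probability at least $\eta$. By induction on $t$, all the procedures therefore terminate with finite expected cost.

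Let $P_t$ be the output law of $\Draw_t([\omega]_{i_t})$, and put
\[
\chi_t=\chi(m_t,P_t),\qquad \widetilde W_t=\prod_{s\le t}\chi_s,\qquad z_t=\int\chi(m,P_t)\,\nu(dm).
\]
The procedure $\Draw_t$ accepts a state with probability $\prod_{s<t,\,i_s\ne i_t}\chi_s$. The other factors of $\widetilde W_{t-1}$ are positive and constant on each cell of agent $i_t$. Hence the mean of $P_t$ is
\[
\tilde e_t=\frac{\E_t[f\widetilde W_{t-1}]}{\E_t[\widetilde W_{t-1}]}.
\]
The output of $\Speak_t$ has density $\chi(\cdot,P_t)/z_t$. So the simulated law of $(\omega,m_1,\dots,m_t)$ has density $\widetilde W_t/(z_1\cdots z_t)$.

Set $\gamma=3q\eta$. By the choice of $\eta$ and Proposition~\ref{prop:coin},
\begin{equation}\label{eq:gamma}
\gamma\le\zeta(\sigma/3)^R,\qquad R\gamma\le1/15,\qquad |z_t-1|\le\gamma .
\end{equation}

Bayes' rule is not uniformly Lipschitz, but the update of the unnormalized weights is Lipschitz in $L^1$.

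\begin{lemma}\label{lem:stab}
Let $\Delta_t$ be the norm of $\widetilde W_t-W_t$ in $L^1(D\otimes\nu^{\otimes t})$. Then $\Delta_t\le(3/\sigma)\Delta_{t-1}+\gamma$.
\end{lemma}

\begin{proof}
By \eqref{eq:bayes} we have $\E_t[(f-e_t)W_{t-1}]=0$, also on cells where $W_{t-1}$ vanishes. Since $|f-e_t|\le1$,
\begin{equation}\label{eq:ratio}
\E_t[\widetilde W_{t-1}]\,|\tilde e_t-e_t|
=\big|\E_t[(f-e_t)(\widetilde W_{t-1}-W_{t-1})]\big|
\le\E_t|\widetilde W_{t-1}-W_{t-1}|.
\end{equation}
For either kernel, Proposition~\ref{prop:coin} and \eqref{eq:kernel} give
\[
\int|\chi_t-\psi(m_t,e_t)|\,\nu(dm_t)\le\gamma+\frac2\sigma|\tilde e_t-e_t|.
\]
Now write
\[
\widetilde W_t-W_t=\widetilde W_{t-1}\big(\chi_t-\psi(m_t,e_t)\big)+(\widetilde W_{t-1}-W_{t-1})\,\psi(m_t,e_t).
\]
Take absolute values and integrate, first over $m_t$. The integral of $\widetilde W_{t-1}$ is at most $1+\Delta_{t-1}$, so \eqref{eq:ratio} yields
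\[
\Delta_t\le\gamma(1+\Delta_{t-1})+\frac2\sigma\Delta_{t-1}+\Delta_{t-1}.
\]
The claim follows because $1+\gamma\le1/\sigma$.
\end{proof}

Since $\Delta_0=0$, we obtain $\Delta_R\le\gamma(3/\sigma)^R$. By \eqref{eq:gamma}, the $L^1$ distance from the simulated density to $\widetilde W_R$ is at most
\[
\sup|1-z_1\cdots z_R|\le2R\gamma\le\gamma(3/\sigma)^R.
\]
Total variation is half the $L^1$ distance. The error of the simulator is therefore at most $\gamma(3/\sigma)^R\le\zeta$.

\section{Proof of the Sample Complexity of the Simulator}\label{sec:cost}

Let $d_t$ be the expected number of calls made by $\Draw_t([\omega]_{i_t})$. It depends on the cell and on $m_{<t}$. It is large on unlikely transcripts, so we bound the weighted average
\[
B_t=\int\E_D[\widetilde W_{t-1}d_t]\,d\nu^{\otimes(t-1)} .
\]

\begin{lemma}\label{lem:cost}
For $1\le t\le R$ we have $B_t\le2(q+K)^{t-1}$.
\end{lemma}

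\begin{proof}
Fix $t$ and $m_{<t}$. Separate the speaker's factors from the others by putting
\[
A=\prod_{r<t,\ i_r=i_t}\chi_r,\qquad O_s=\prod_{r<s,\ i_r\ne i_t}\chi_r\quad(s\le t).
\]
Then $A$ is constant on each cell of agent $i_t$, and $AO_t=\widetilde W_{t-1}$. As every factor is at most $1$, we also have $AO_s\le\widetilde W_{s-1}$.

An attempt of $\Draw_t$ spends two calls on its proposed state. Given that state, it reaches the coin for round $s$ with probability $O_s$. By Wald's identity, this coin has expected cost $n(m_s,P_s)d_s$. The attempt succeeds with probability $\E_t[O_t]$, so a second use of Wald's identity gives
\[
\E_t[O_t]\,d_t=\E_t\Big[2+\sum_{s<t,\ i_s\ne i_t}O_s\,n(m_s,P_s)\,d_s\Big].
\]
Multiply by $A$ and average over $\omega$. The acceptance probability is absorbed into the weight:
\[
\E_D[\widetilde W_{t-1}d_t]\le2+\sum_{s<t}\E_D[\widetilde W_{s-1}\,n(m_s,P_s)\,d_s].
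\]
Now integrate over the messages. In term $s$, each of $m_{s+1},\dots,m_{t-1}$ contributes a factor $q$. The message $m_s$ occurs only as the first argument of $n(m_s,P_s)$, and contributes at most $K$. Hence
\[
B_t\le2q^{t-1}+K\sum_{s<t}q^{t-1-s}B_s .
\]
The lemma follows by induction, since $K\sum_{s<t}q^{t-1-s}(q+K)^{s-1}=(q+K)^{t-1}-q^{t-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The error was bounded in Section~\ref{sec:error}. An attempt of $\Speak_t$ has expected cost at most $Kd_t/q$ and succeeds with probability $z_t/q$. So $\Speak_t$ has expected cost at most $Kd_t/z_t$.

Average this over the simulated law of $(\omega,m_{<t})$. By \eqref{eq:gamma}, the result is at most $(1-\gamma)^{-t}KB_t\le2KB_t$. Since $q\ge1$,
\[
\mathfrak C\le4K\sum_{t=1}^R(q+K)^{t-1}\le4(q+K)^R .
\]
Finally, $q+K=O(\sigma^{-2}\log^2(1/\eta))$ and $\log(1/\eta)=O(R\log(1/\sigma)+\log(1/\zeta))$.
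\end{proof}

\section{Proof of the Lower Bound}\label{sec:lower}

\subsection{The Hard Instance}

Let $k\ge1$ be as in Theorem~\ref{thm:lower}, and fix a rational $\theta\in(\varepsilon,2\varepsilon]$. Let $a_1,\dots,a_k$ be independent uniform signs, and let $a_0=1$. Odd indices belong to Alice. Even indices, including $0$, belong to Bob. Define $g_0=1/2$ and
\[
g_t=g_{t-1}+\theta a_{t-1}a_tH_t,\qquad
H_t=\mathbf 1\{|g_r-\tfrac12|\le\tfrac18\text{ for all }0\le r\le t-2\}.
\]
This is a random walk stopped one step after it leaves an interval, so $|g_t-1/2|\le1/8+2\theta\le1/4$. The delay ensures that $H_t$ depends only on $a_1,\dots,a_{t-2}$.

Take a large integer $n$ such that $ng_k$ is always an integer. A state consists of the signs and two indices $\alpha,\beta\in\{0,\dots,n-1\}$, and the prior is uniform. Alice knows her signs and $\alpha$. Bob knows his signs and $\beta$. Put
\[
f=\mathbf 1\{(\alpha+\beta)\bmod n<ng_k\}.
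\]

\begin{lemma}\label{lem:talk}
In any $\varepsilon$-faithful protocol, $e_t=g_t$ for all $t\le k$. There is a function $\Psi$ of $(m_1,\dots,m_k)$, with values in $\{-1,0,1\}$, such that in the Bayesian conversation
\[
\E[a_k\Psi]\ge p:=\exp(-640\varepsilon^2k).
\]
\end{lemma}

\begin{proof}
Given one agent's cell and all the signs, $f$ has mean $g_k$. Now condition only on the cell of the $t$-th speaker and on $a_1,\dots,a_{t-1}$. For $j>t$, one of the indices $j-1,j$ belongs to the other agent and exceeds $t$. That sign is still uniform, and flipping it negates $a_{j-1}a_jH_j$. Therefore
\begin{equation}\label{eq:cond}
\E\big[f\mid[\omega]_{i_t},a_1,\dots,a_{t-1}\big]=g_t .
\end{equation}

Suppose that $e_s=g_s$ for all $s<t$. The messages can then be decoded in order. The value $H_s$ is known from $g_0,\dots,g_{s-2}$. If $H_s=0$, then $g_s=g_{s-1}$. If $H_s=1$, then $a_{s-1}a_s$ is the sign of $m_s-g_{s-1}$, because $\theta>\varepsilon$. Since $H_s$ is nonincreasing, $m_{<t}$ determines $g_{t-1}$ and $a_{t-1}H_t$. So $g_t$ is a function of $m_{<t}$ and the speaker's cell.

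Moreover, $m_{<t}$ is independent of $\omega$ given $a_1,\dots,a_{t-1}$. It can thus be added to the conditioning in \eqref{eq:cond}, and the tower property gives $e_t=g_t$.

The same decoding recovers $\Psi=a_kH_k$. We set $\Psi=0$ on transcripts that cannot be decoded. It remains to bound $\E[a_k\Psi]=\mathbb P(H_k=1)$.

The sums $S_t=\sum_{r\le t}a_{r-1}a_r$ form a simple random walk. Let $\tau$ be its hitting time of $\pm B$, where $B=\lfloor1/(8\theta)\rfloor+1$, and put $\lambda=\pi/(2B)<4\pi\theta$. The process $\cos(\lambda S_{t\wedge\tau})/(\cos\lambda)^{t\wedge\tau}$ is a martingale that starts at $1$ and vanishes at $\tau$. Hence
\[
\mathbb P(H_k=1)\ge\mathbb P(\tau>k)\ge(\cos\lambda)^k\ge e^{-\lambda^2k}\ge p. \qedhere
\]
\end{proof}

After $t<k$ messages the two expectations are $g_t$ and $g_{t+1}$. On the event $H_k=1$ they differ by $\theta>\varepsilon$ at all these times. The lower bound therefore concerns rounds in which the agents still disagree.

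\subsection{Information Gained per Query}

Write $a$ for the vector of one agent's signs and $b$ for the other's. Put $h(a,b)=2g_k-1=\sum_{j=1}^kh_j(a,b)$, where $h_j=2(g_j-g_{j-1})$. Then $|h|\le1/2$ and $|h_j|\le2\theta$.

Consider an infinite rooted tree whose levels belong to the two agents alternately. Each vertex has a hidden vector of its agent's signs and infinitely many children. Given the vector $a$ at a vertex, its children independently receive a label $\xi\in\{\pm1\}$ and a vector $b$ with probability
\begin{equation}\label{eq:channel}
\pi(\xi,b)\,\big(1+\xi h(a,b)\big),
\end{equation}
where $\pi$ is the uniform distribution.

A \emph{strategy} starts at the root. At each step it chooses a vertex that it has reached, opens the next child of that vertex, and sees the child's label. It may use a random seed, and its number of steps $N$ is bounded. Its \emph{record} consists of the seed and the labels seen. Let $P_a$ be the law of the record when the root has vector $a$. We identify such laws with their densities with respect to the product of the seed's law and counting measure.

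For $1\le t\le k$, let the root belong to the owner of index $t$. Define $\kappa_t$ as the least constant such that
\[
\KL(P_a\|P_{a'})\le\kappa_t\,\E_{P_a}[N]
\]
for every strategy and all $a,a'$ that agree at every index below $t$. Put $\kappa_0=1$.

\begin{proposition}\label{prop:info}
We have $\kappa_k\le4(32\theta)^{2k}$.
\end{proposition}

\begin{proof}
Fix $t$, a strategy, and $a,a'$ as above.

\emph{Step 1: one branch at a time.} Branch $i$ consists of the $i$-th child of the root and its descendants. Let $N_i$ count the vertices opened in it, so that $N=\sum_iN_i$. Given the seed, a possible record has probability $\prod_i\ell_i(a)$, where $\ell_i(a)$ is the probability that the opened vertices of branch $i$ carry the recorded labels.

Let $P^{(i)}$ be the law of the record when branch $i$ is generated from $a'$ and all other branches from $a$. Then
\begin{equation}\label{eq:split}
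\KL(P_a\|P_{a'})=\sum_i\E_{P_a}\log\frac{\ell_i(a)}{\ell_i(a')}=\sum_i\KL(P_a\|P^{(i)}).
\end{equation}
Each ratio is at most $3$ by \eqref{eq:channel}, and equals $1$ if $N_i=0$. In particular $\kappa_t\le\log3$ is finite.

\emph{Step 2: expansion in the child's data.} Fix $i$. Let $Q_y$ be the law of the record when the $i$-th child has data $y=(\xi,b)$ and the other branches are generated from $a$. Put
\[
\bar Q=\sum_y\pi(y)Q_y,\qquad \|\mu\|^2=\int\mu^2/\bar Q .
\]
Both $P_a$ and $P^{(i)}$ are at least $\bar Q/2$. Bounding relative entropy by the $\chi^2$ divergence gives
\begin{equation}\label{eq:chi}
\KL(P_a\|P^{(i)})\le2\|P_a-P^{(i)}\|^2 .
\end{equation}
The terms $h_j$ with $j<t$ are the same for $a$ and $a'$. So $P_a-P^{(i)}=\sum_{j\ge t}\mu_j$, where
\[
\mu_j=\sum_y\pi(y)c_j(y)Q_y,\qquad c_j(\xi,b)=\xi\big(h_j(a,b)-h_j(a',b)\big),\qquad|c_j|\le4\theta .
\]

\emph{Step 3: one term.} Let $r=r(j)$ be the index in $\{j-1,j\}$ that belongs to the child. Obtain $y^*$ from $y$ by flipping the sign with index $r$ if $r\ge1$, and by flipping $\xi$ if $r=0$. Since $H_j$ involves only indices up to $j-2$, we have $c_j(y^*)=-c_j(y)$. Hence
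\[
|\mu_j|\le2\theta\sum_y\pi(y)|Q_y-Q_{y^*}|.
\]
The Cauchy--Schwarz inequality now gives
\[
\|\mu_j\|^2\le8\theta^2\sum_y\pi(y)\,T_y,\qquad T_y=\int\frac{(Q_y-Q_{y^*})^2}{Q_y+Q_{y^*}} .
\]

We claim that $T_y\le2\kappa_r\E_{Q_y}[N_i]$. If $r=0$, the two laws agree on $\{N_i=0\}$, so
\[
T_y\le\int|Q_y-Q_{y^*}|\le2Q_y(N_i\ge1).
\]
If $r\ge1$, fix $\xi$ and regard all the other branches as part of the seed. This defines a strategy on the tree rooted at the $i$-th child. It takes at most $N_i$ steps, and its record determines the original record. The vectors in $y$ and $y^*$ agree below $r$. By data processing and the definition of $\kappa_r$,
\[
T_y\le2\int\big(\sqrt{Q_y}-\sqrt{Q_{y^*}}\big)^2\le2\KL(Q_y\|Q_{y^*})\le2\kappa_r\E_{Q_y}[N_i].
\]
This proves the claim. As $\bar Q\le2P_a$, we conclude that
\begin{equation}\label{eq:mu}
\|\mu_j\|^2\le32\theta^2\kappa_{r(j)}\,\E_{P_a}[N_i].
\end{equation}

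\emph{Step 4: the recursion.} Put $Y_t=\sum_{r=t}^k\sqrt{\kappa_r}$. For $j\ge t$ we have $r(j)\ge t-1$, and each value of $r(j)$ occurs at most twice. By \eqref{eq:chi}, \eqref{eq:mu} and the triangle inequality,
\[
\KL(P_a\|P^{(i)})\le256\,\theta^2Y_{t-1}^2\,\E_{P_a}[N_i].
\]
Summing over $i$ in \eqref{eq:split} gives
\[
Y_t-Y_{t+1}=\sqrt{\kappa_t}\le16\theta\,Y_{t-1}\qquad(1\le t\le k).
\]
Let $\rho=32\theta\le1/2$. If $Y_{t+1}\le\rho Y_t$, then $Y_t/2\le16\theta Y_{t-1}$, that is, $Y_t\le\rho Y_{t-1}$. Since $Y_{k+1}=0$, backward induction gives this for all $t\ge1$. Finally $Y_0=1+Y_1\le1+Y_0/2$, so $Y_0\le2$ and $\sqrt{\kappa_k}=Y_k\le2\rho^k$.
\end{proof}

\subsection{Putting the Estimates Together}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take a simulator with error $\zeta$ and $\mathfrak C<\infty$. Run it on the hard instance, with states and cells named by a uniformly random injection into the bit strings of length $\ell$.

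The choice of $k$ gives $p\ge\sqrt\zeta\ge4\zeta$. By Lemma~\ref{lem:talk}, the simulated conversation satisfies $\E[a_k\Psi]\ge p-2\zeta\ge p/2$. Pool the computations of the two agents. If they would exceed $N_0=8\mathfrak C/p$ calls, stop and set $\Psi=0$. By Markov's inequality, this lowers $\E[a_k\Psi]$ by at most $p/8$.

We compare the pooled computation with a strategy. The root is the cell of the $k$-th speaker, and the other agent's cell is its first child. Sampling a state from a cell selects a uniform cell of the other agent, which we treat as a new child with label $\xi=2f-1$. The index $\alpha$ or $\beta$ of the new cell is uniform. Given all earlier data, its label and signs therefore have law \eqref{eq:channel}.

Suppose that no cell is selected twice, and that the simulator guesses no valid name that it has not been shown. Then each new name is a fresh random string, which a strategy can generate from its seed. The probability of an exception tends to $0$ if we take first $n$ and then $\ell$ large. We choose them so that the comparison changes $\E[a_k\Psi]$ by at most $p/8$.

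We obtain a strategy with at most $N_0+1$ steps and $\E[a_k\Psi]\ge p/4$, for a uniform root vector $a$. Pair each $a$ with the vector $a'$ obtained by flipping the sign with index $k$. By Pinsker's inequality,
\[
\frac p4\le\max_a d_{\rm TV}(P_a,P_{a'})\le\sqrt{\kappa_k(N_0+1)/2}.
\]
Now use Proposition~\ref{prop:info}, together with $\theta\le2\varepsilon$ and $p\ge2^{-k}$:
\[
N_0+1\ge\frac{p^2}{8\kappa_k}\ge\frac{(128\varepsilon)^{-2k}}{32}\ge2 .
\]
Hence $N_0\ge(128\varepsilon)^{-2k}/64$, and
\[
\mathfrak C=\frac{pN_0}{8}\ge2^{-k-9}(128\varepsilon)^{-2k}\ge(2^{12}\varepsilon)^{-2k}. \qedhere
\]
\end{proof}

\section{Conclusion and Future Work}

Simulating the smoothed standard protocol until agreement takes $\exp(\Theta(\varepsilon^{-2}\log(1/\varepsilon)))$ calls. The power $\varepsilon^{-6}$ in Aaronson's exponent can thus be lowered to $\varepsilon^{-2}$, but neither of the two targets that he proposed can be reached.

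Two questions remain. Our bounds do not determine the dependence on $\delta$ when $\delta\to0$ with $\zeta$ fixed. Also, Theorem~\ref{thm:lower} covers all simulators, but only protocols that announce expectations. A protocol with a different kind of message might be cheaper to simulate.

\appendix

\section{Analysis of the Multilevel Coin}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:coin}]
The initial step ensures that $\chi\ge\eta$, changes the success probability by at most $\eta$, and can only lower the cost. We ignore it from now on. We also regard all the averages $X_j,X_j'$ as drawn in advance.

\emph{Bias.} Condition on $V$. It suffices to show that the success probability is within $\eta$ of $G(e)$. By Hoeffding's inequality, each of $X_j$ and $X_j'$ differs from $e$ by more than $w_j$ with probability at most $\beta_0=2\eta^4$. Define
\[
j_*=\min\big(\{j:\operatorname{dist}(X_j,\Gamma)>2w_j\}\cup\{J\}\big),\qquad
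Z=\mathbf 1\{U<G(X'_{j_*})\}.
\]

The coin stops at some level $j\le j_*$. Suppose that all $2(J+1)$ averages are within their tolerances. If $j<j_*$, then $|U-G(X_j)|>2w_j/\sigma$, while $G(X'_j)$ and $G(X'_{j_*})$ both lie within $2w_j/\sigma$ of $G(X_j)$. They are then on the same side of $U$. So the coin returns $Z$, except with probability at most $2(J+1)\beta_0$.

The level $j_*$ is independent of $U$ and of the averages $X_j'$. Therefore
\[
\E Z-G(e)=\sum_{j=0}^J\mathbb P(j_*=j)\,\big(\E G(X'_j)-G(e)\big).
\]
There are three kinds of terms.
\begin{itemize}
\item Let $j<J$ and $\operatorname{dist}(e,\Gamma)>w_j$. On $[e-w_j,e+w_j]$, the function $G$ equals an affine function, and the two differ by at most $2/\sigma$ on $[0,1]$. Hence $|\E G(X_j')-G(e)|\le2\beta_0/\sigma$.
\item Let $j<J$ and $\operatorname{dist}(e,\Gamma)\le w_j$. Then $j_*=j$ forces $|X_j-e|>w_j$, so $\mathbb P(j_*=j)\le\beta_0$.
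\item For $j=J$ we have $|\E G(X'_J)-G(e)|\le1/(2\sigma\sqrt{n_J})\le w_J/(2\sigma)\le\eta/4$.
\end{itemize}
Since $\eta\le\sigma\le1/5$, we have $J\le2\log_2(2/\eta)\le2/\eta$. The total bias is at most
\[
(3J+2+2/\sigma)\beta_0+\eta/4\le18\eta^3+\eta/4\le\eta .
\]

\emph{Cost.} Level $j$ uses $2n_j\le4\Lambda4^j$ samples, so level $0$ contributes at most $4\Lambda q$. Level $j\ge1$ is reached only if
\[
\operatorname{dist}(X_{j-1},\Gamma)\le2w_{j-1}\quad\text{and}\quad|U-G(X_{j-1})|\le2w_{j-1}/\sigma .
\]
Fix $X_{j-1}$, whose law does not depend on $u$. The first condition holds on a set of $u$ of length at most $12w_{j-1}$. For each such $u$, the second has probability at most $4w_{j-1}/\sigma$.

Integrating over $m$ against $\nu$ and averaging over $V$ gives $u=m+V$ a density of at most $1/\sigma$. Level $j$ therefore contributes at most
\[
4\Lambda4^j\cdot\frac{48w_{j-1}^2}{\sigma^2}=\frac{768\Lambda}{\sigma^2}.
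\]
Summing over $1\le j\le J$ completes the proof.
\end{proof}

\end{document}
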